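# Spurious Local Minima of $\ell_1$ Dictionary Learning with Incoherent Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ criterion for dictionary learning selects the basis in which the data have the smallest average $\ell_1$ norm. Gribonval and Schnass proved in 2010 that an incoherent basis is a local minimizer of this criterion when the coefficients are Bernoulli-Gaussian. They conjectured that it is the only one, up to signs and permutations. We disprove this conjecture at every sparsity level and in every dimension $n\ge 32$. When the probability $\theta$ of a nonzero coefficient is at most $1/10$, it fails for every $n\ge7$, and a counterexample is given by the Fano plane. For every sufficiently incoherent basis and any sample size above a constant multiple of $n$, the criterion has $\exp(\Omega(n\log n))$ inequivalent spurious local minimizers with high probability.

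We also determine how poor these solutions can be. Every local minimizer of the population criterion costs at most $\theta^{-1/2}$ times as much as the generating basis, and this factor is asymptotically attained for orthonormal bases. The proofs combine a scale-free form of the criterion with spectral estimates for matrices built from finite planes.

## 1 Introduction

### 1.1 Context

Dictionary learning looks for a collection of atoms in which every observed signal has a sparse representation. Its standard formulation minimizes the $\ell_1$ norm of the coefficients over dictionaries with normalized atoms [1, 2]. This problem is nonconvex and is solved in practice by local methods, so its local minimizers matter as much as its global ones.

Gribonval and Schnass [3] analyzed the criterion under a random sparse model and showed that an incoherent generating basis is a local minimizer. They closed with the hypothesis that, under the same model, there is only one local minimum, which simple descent algorithms could then find. Their experiments in dimension two supported it. In this work, we show that the hypothesis is false, even for an orthonormal basis and unlimited noiseless data.

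### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. Entries are written $x[a]$ and $W[i,a]$. The vector $w_S$ agrees with $w$ on the set $S$ and vanishes elsewhere. The rows of $W,U,V$ are $w_i,u_i,v_i$. The columns of $A,D,W^{-1}$ are $a_i,d_i,z_i$. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^T$.

The set $\mathcal D_n$ contains the invertible $n\times n$ matrices with unit columns. Two of them are *equivalent* if they differ by the signs and order of their columns. Coherence is measured by
$$\mu(A)=\max_i\Big(\sum_{j\ne i}\langle a_i,a_j\rangle^2\Big)^{1/2}.$$

### 1.3 The $\ell_1$ criterion under the Bernoulli-Gaussian model

Fix $\theta\in(0,1)$. We work with the model of [3].

- **A1.** The signals are $y_t=Ax_t$ for $t\le N$, where $A\in\mathcal D_n$.
- **A2.** The entries of the vectors $x_t$ are independent. Each is zero with probability $1-\theta$ and has law $\mathcal N(0,\sigma^2)$ otherwise.

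The value of $\sigma$ does not affect minimizers. We take $\sigma=\sqrt{\pi/2}/\theta$, so that $\mathbb E|x[a]|=1$. The empirical and population criteria are
$$L_N(D)=\frac1N\sum_{t\le N}\|D^{-1}y_t\|_1,\qquad L_\infty(D)=\mathbb E\|D^{-1}y\|_1,\qquad D\in\mathcal D_n. \tag{1}$$
In particular $L_\infty(A)=n$. A local minimizer $D$ of $L_N$ is *spurious* if $L_N(D)>L_N(A)$.

**Conjecture (Gribonval and Schnass [3]).** *If $A$ is sufficiently incoherent and $N$ is sufficiently large, then with high probability every local minimizer of $L_N$ is equivalent to $A$.*

### 1.4 Current limitations

The behavior of (1) near $A$ is well understood. Wu and Yu [4] gave a sufficient and almost necessary condition for local identifiability. Local results are also available for overcomplete and noisy models [5, 6].

Much less is known far from $A$. The strongest result towards the conjecture that we know of is due to Wang, Wu and Yu [7]. They prove that $A$ is the only *sharp* local minimizer, meaning the only one from which the criterion grows linearly in every direction. This leaves open the existence of local minimizers with quadratic growth in some directions. It also gives no information on their cost.

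### 1.5 Contributions and Impact

Our main contribution is to settle the conjecture. We show the following.

- Explicit spurious local minimizers exist in dimension $7$ for $\theta\le1/10$, and in dimension $32$ for $\theta\ge1/10$ (Propositions 3 and 4). Both verifications are elementary.
- They persist in every larger dimension, for every sufficiently incoherent basis and every $N\ge Cn$. Their number is superexponential in $n$ (Theorem 1 and Corollary 1).
- Local optimality guarantees a population cost of at most $\theta^{-1/2}L_\infty(A)$, and this constant is optimal (Theorem 2).
- Spurious minimizers remain under an orthogonality constraint, under homogeneous penalties on the atoms, and for the Lasso with a small parameter (Proposition 5).

A recovery guarantee for local minimization of (1) must therefore use the initialization or the trajectory of the algorithm. Avoiding saddle points is not enough.

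## 2 Sparse sign matrices can trap the $\ell_1$ criterion

We first remove the normalization of the atoms. We then derive a test for local minimality and apply it to two families of matrices.

### 2.1 A scale-free formulation

Let $\varrho_N(w)=\frac1N\sum_t|\langle w,x_t\rangle|$ and $\varrho(w)=\varrho_\infty(w)=\mathbb E|\langle w,x\rangle|$. For an invertible matrix $W$ and $N\le\infty$, define
$$F_N(W)=\sum_{i\le n}\|Az_i\|\,\varrho_N(w_i). \tag{2}$$
Rescaling $w_i$ rescales $z_i$ inversely, so $F_N$ is invariant under row scalings. Such product forms arise whenever the scales of a factorization are optimized out of homogeneous penalties [8, 9].

Let $D(W)$ be the matrix $AW^{-1}$ with its columns normalized.

**Proposition 1.** *We have $F_N(W)=L_N(D(W))$. Moreover, $W$ is a local minimizer of $F_N$ if and only if $D(W)$ is a local minimizer of $L_N$.*

Indeed, $D(W)^{-1}A=\Lambda W$ with $\Lambda=\operatorname{diag}(\|Az_i\|)$, which gives the identity. The map $D(\cdot)$ is continuous. With $\Lambda$ frozen, $D\mapsto\Lambda^{-1}D^{-1}A$ is a continuous right inverse of it that passes through $W$. This gives the equivalence.

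### 2.2 Kinks and curvature of the population norm

Conditioning on the support $S$ of $x$ gives $\varrho(w)=\theta^{-1}\mathbb E\|w_S\|$. Let $\rho_k$ be the value of $\varrho$ on a vector with $k$ entries equal to $\pm1$ and no other nonzero entry.

**Lemma 1.** *Let $T$ be a set of $k\ge2$ indices.*

1. *For all $w$, $\|w\|\le\varrho(w)\le\theta^{-1/2}\|w\|$.*
2. *If $w$ is supported in $T$ and $v$ outside $T$, then $\varrho(w+v)\ge\varrho(w)+(1-\theta)^k\varrho(v)$.*
3. *We have $\rho_k\ge k/\sqrt{1+(k-1)\theta}$ and $\rho_4/4\ge(1-0.3\,\theta)\rho_3/3$.*
4. *Let $w$ equal $\pm1$ on $T$ and $0$ elsewhere. For $u\perp w$ supported in $T$,*
$$\varrho(w+u)=\rho_k\Big(1+\frac{\kappa_k}{2k}\|u\|^2\Big)+O(\|u\|^3),\qquad \kappa_k\ge\tfrac12\big(1-e^{-(k-1)\theta/2}\big).$$

The proof is in Appendix A. The second item says that enlarging the support of a row has a first-order cost. For a sparse $W$, second-order information is then needed only along perturbations that preserve its zeros.

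### 2.3 A test for local minimality

In this subsection $A=I_m$ and $F=F_\infty$. Let $W\in\{0,\pm1\}^{m\times m}$ be invertible, with $k\ge2$ nonzero entries in each row. Suppose that all columns of $W^{-1}$ have the same norm $\zeta$. The *ratio* of $W$ is
$$\nu=F(W)/F(I_m)=\zeta\rho_k.$$

Scale invariance lets us choose a convenient normalization. Every matrix near $W$ can be brought, by row scalings close to one, to the form $W+E$ with each row of $E$ orthogonal to the corresponding row of $W$. We split $E=U+V$ with $U\in\mathcal U$ and $V\in\mathcal V$, where

- $\mathcal U$ contains the matrices supported on the support of $W$ with $u_i\perp w_i$ for all $i$;
- $\mathcal V$ contains the matrices that vanish on the support of $W$.

We call $W$ a *trap* if there are $c,r>0$ such that
$$F(W+U+V)\ge F(W)+c\big(\|U\|^2+\|V\|\big)\quad\text{whenever }\|U+V\|\le r. \tag{3}$$
In that case $D(W)$ is a strict local minimizer of $L_\infty$, and it is spurious if $\nu>1$.

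Put $K=(WW^T)^{-1}$ and $\Gamma=EW^{-1}$. Since $(W+E)^{-1}=W^{-1}(I-\Gamma+\Gamma^2)+O(\|E\|^3)$, the $i$-th column of this inverse has squared norm
$$\zeta^2-2(K\Gamma)[i,i]+2(K\Gamma^2)[i,i]+(\Gamma^TK\Gamma)[i,i]+O(\|E\|^3). \tag{4}$$
Taking square roots, the column norms sum to $m\zeta+\ell(E)+Q(E)+O(\|E\|^3)$, where
$$\zeta\,\ell(E)=-\operatorname{tr}(K\Gamma),\qquad \zeta\,Q(E)=\operatorname{tr}(K\Gamma^2)+\tfrac12\operatorname{tr}(\Gamma^TK\Gamma)-\frac1{2\zeta^2}\sum_i(K\Gamma)[i,i]^2. \tag{5}$$

**Proposition 2.** *The matrix $W$ is a trap if the following two conditions hold.*

- **(a)** *For all nonzero $U\in\mathcal U$, $\ell(U)=0$ and $Q(U)+\frac{\zeta\kappa_k}{2k}\|U\|^2>0$.*
- **(b)** *For all nonzero $V\in\mathcal V$, $\rho_k|\ell(V)|<\zeta(1-\theta)^k\sum_i\varrho(v_i)$.*

The proof is also in Appendix A. The main obstacle to (a) is the term $\operatorname{tr}(K\Gamma^2)$, which favors rotating rows into each other. We therefore choose matrices whose rows overlap so little that rotations cannot preserve their zeros.

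**Example 1: The Fano plane.** Let $W_{\rm F}$ be the $7\times7$ matrix whose rows are the cyclic shifts of $(1,1,0,1,0,0,0)$. It is the incidence matrix of the Fano plane, so any two rows share exactly one position.

**Proposition 3.** *For $0<\theta\le1/10$, $W_{\rm F}$ is a trap with ratio $\nu\ge2/\sqrt{1+2\theta}>1.8$.*

The proof is in Appendix B. The corresponding dictionary is $(3W_{\rm F}^T-J)/4$. Each of its atoms equals $1/2$ on a line of the plane and $-1/4$ on the other four points.

**Example 2: Orthogonal traps at every sparsity level.** The factor $(1-\theta)^k$ in (b) is small when $\theta$ is large. This causes no difficulty if the rows of $W$ are orthogonal, because $\ell$ then vanishes on $\mathcal V$.

Let $q\ge8$ be a power of two. Choose an additive subgroup $R$ of $\mathbb F_q$ with $\mathbb F_q=R\oplus\{0,1\}$. Index rows and columns by $\mathbb F_q\times R$, so that $m=q^2/2$, and set
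$$W_q[(a,b),(g,h)]=\begin{cases}\ \ \,1&\text{if }ag+b+h=0,\\-1&\text{if }ag+b+h=1,\\\ \ \,0&\text{otherwise.}\end{cases}$$

**Proposition 4.** *Each row of $W_q$ has $q$ nonzero entries, and $W_qW_q^T=qI$. The matrix $W_8$ is a trap for $1/10\le\theta<1$. For $q\ge32$, $W_q$ is a trap for every $\theta\in(0,1)$. In all these cases,*
$$\nu\ge\sqrt{\frac q{1+(q-1)\theta}}>1.$$

The proof is in Appendix C.

### 2.4 Related literature

The closest work is [7]. Besides the uniqueness theorem recalled above, it contains a planar example in which the generating basis is not the global minimizer. The coefficients in that example are not Bernoulli-Gaussian. Our traps are consistent with the uniqueness theorem, since $F$ grows only quadratically along $\mathcal U$.

Positive global results are known for other formulations. Spielman, Wang and Wright [10] recover a basis by linear programming. Sun, Qu and Wright [11] and Bai, Jiang and Sun [12] obtain benign landscapes by searching for one row of the inverse dictionary at a time. Zhai et al. [13] maximize an $\ell_4$ norm over the orthogonal group. The survey [14] asks how far benign geometry extends to conventional synthesis formulations. Our results show that it fails for (1) already in the complete case.

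We claim no novelty for the matrices themselves. The support of $W_q$ is a semibiplane obtained by folding a finite plane along an involution, a construction from design theory [15]. The character-sum bounds used for $q\ge32$ are classical [16, 17].

## 3 The landscape in high dimension

### 3.1 Finite samples and incoherent bases

A trap of size $m$ can be placed on any $m$ atoms of a larger basis. A constant fraction of the samples do not use these atoms, and such samples penalize interactions with the other atoms at first order. Many traps can therefore coexist.

**Theorem 1.** *Fix $\theta$, a trap from Proposition 3 or 4 with size $m$ and ratio $\nu$, and $0<\epsilon<\nu-1$. There are $\mu_0,C>0$, depending only on these choices, with the following property.*

*Let $n\ge m$, $\mu(A)\le\mu_0$ and $Cn\le N\le\infty$. With probability at least $1-Ce^{-N/C}$, every family of $p$ disjoint $m$-element subsets of $\{1,\dots,n\}$ gives a local minimizer $D$ of $L_N$ with*
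$$L_N(D)\ge L_N(A)+pm(\nu-1-\epsilon).$$
*Different families give inequivalent minimizers, and the empty family gives $A$.*

The proof is in Appendix D. For $p=\lfloor n/m\rfloor$, the number of families is
$$\frac{n!}{p!\,(m!)^p\,(n-pm)!}=\exp\big((1-1/m)\,n\log n-O(n)\big).$$
Using $W_{\rm F}$ for $\theta\le1/10$ and $W_8$ otherwise, we obtain the following.

**Corollary 1.** *The conjecture is false for every $\theta\in(0,1)$ and $n\ge32$, and for every $\theta\le1/10$ and $n\ge7$. In these cases, if $\mu(A)\le\mu_0(\theta)$ and $N\ge C(\theta)n$, then $L_N$ has spurious local minimizers with probability at least $1-Ce^{-N/C}$. At least $\exp(\frac67n\log n-O(n))$ of them are pairwise inequivalent.*

### 3.2 How poor can a local minimizer be?

When $A$ is orthogonal, Lemma 1 shows that *every* orthogonal $D$ has population cost at most $\theta^{-1/2}n$. Local minimizers obey the same bound and no better one.

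**Theorem 2.** *For every $A\in\mathcal D_n$, every local minimizer $D$ of $L_\infty$ satisfies*
$$L_\infty(D)\le\theta^{-1/2}L_\infty(A).$$
*If $A$ is orthogonal, it is a global minimizer. Moreover, for each $\epsilon>0$ and all $n\ge n_0(\theta,\epsilon)$, there is then an orthogonal local minimizer $D$ with*
$$L_\infty(D)\ge(\theta^{-1/2}-\epsilon)L_\infty(A),$$
*and all but $\epsilon n$ of its atoms satisfy $\max_j|\langle d_i,a_j\rangle|\le\epsilon$.*

The proof is in Appendix E.

### 3.3 Other formulations

The normalization of the atoms is often replaced by a penalty, and the exact fit by a quadratic loss. The orthogonal traps survive both changes.

**Proposition 5.** *Let $W_q$ be a trap from Proposition 4, $n=q^2/2$, and $A$ orthogonal. Each of the following population problems has a local minimizer that is not global:*

1. *minimizing $L_\infty$ over orthogonal matrices;*
2. *minimizing $\sum_i\big[\|d_i\|^{p_1}+\lambda\,(\mathbb E|(D^{-1}y)[i]|)^{p_2}\big]$ over invertible matrices, for any $p_1,p_2,\lambda>0$;*
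3. *minimizing $\mathbb E\min_\xi\big[\frac1{2\lambda}\|y-D\xi\|^2+\|\xi\|_1\big]$ over $\mathcal D_n$, for all sufficiently small $\lambda>0$.*

The choice $(p_1,p_2)=(2,1)$ is ridge regularization of the atoms with $\ell_1$ regularization of the codes. The proof is in Appendix F.

## 4 Conclusions and perspectives

We have shown that the $\ell_1$ criterion has many spurious local minimizers in the setting where it was conjectured to have none. They are present in the population criterion, so additional data do not remove them. The worst of them are asymptotically as costly as the worst orthonormal basis.

Several questions remain. We have not determined the smallest dimension in which spurious minimizers occur, and we have not optimized the constants of Theorem 1, which depend on $\theta$. Our results also do not say how often a randomly initialized algorithm reaches a trap. Finally, the argument uses the inverse of the dictionary, and an extension to overcomplete dictionaries would need a different local analysis.

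## Appendix A. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** We have $\mathbb E\|w_S\|^2=\theta\|w\|^2$. Item 1 follows from $\|w_S\|\,\|w\|\ge\|w_S\|^2$ and Jensen's inequality.

For item 2, note that $\|(w+v)_S\|\ge\|w_S\|+1_{\{S\cap T=\emptyset\}}\|v_S\|$. The indicator is independent of $v_S$ and has mean $(1-\theta)^k$.

For item 3, let $s=|S\cap T|$ and let $s'$ be binomial with parameters $k-1$ and $\theta$. Size-biasing gives
$$\rho_k=\theta^{-1}\mathbb E\sqrt s=k\,\mathbb E(1+s')^{-1/2},$$
and Jensen's inequality gives the first bound. Adding one Bernoulli variable to $1+s'$ leaves it unchanged with probability $1-\theta$, and otherwise at most doubles it. Hence $\rho_4/4\ge(1-\theta+\theta/\sqrt2)\rho_3/3$, which gives the second bound.

For item 4, flip signs so that $w=\mathbf 1_T$ and $\sum_au[a]=0$. Put $\tau=\sum_{a\in S}u[a]$. For $s\ge1$,
$$\|(w+u)_S\|=\sqrt s+\frac\tau{\sqrt s}+\frac{\|u_S\|^2-\tau^2/s}{2\sqrt s}+O(\|u\|^3).$$
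Given $s$, the variables $\tau$, $\|u_S\|^2$ and $\tau^2$ have means $0$, $\frac sk\|u\|^2$ and $\frac{s(k-s)}{k(k-1)}\|u\|^2$. Thus $\|u_S\|^2-\tau^2/s$ has conditional mean $\frac{s-1}{k-1}\|u\|^2$. The expansion follows with
$$\kappa_k=\frac k{k-1}\,\frac{\mathbb E[(s-1)s^{-1/2};\,s\ge1]}{\mathbb E\sqrt s}\ge\frac12\Big(1-\frac{\mathbb P(s=1)}{\mathbb E\sqrt s}\Big),$$
where we used $s-1\ge s/2$ for $s\ge2$. By item 3, the last fraction is at most $(1-\theta)^{k-1}\sqrt{1+(k-1)\theta}\le e^{-(k-1)\theta/2}$. ∎

**Proof of Proposition 2.** Items 2 and 4 give
$$\varrho(w_i+u_i+v_i)\ge\rho_k+\frac{\rho_k\kappa_k}{2k}\|u_i\|^2+(1-\theta)^k\varrho(v_i)-O(\|U\|^3).$$
Multiply by the norm of the $i$-th column of $(W+E)^{-1}$, which is $\zeta+O(\|E\|)$, and sum over $i$. Use (5), $\ell(U)=0$ and $Q(U+V)=Q(U)+O(\|E\|\|V\|)$ to obtain
$$\begin{aligned}F(W+E)-F(W)\ge{}&\rho_k\Big[Q(U)+\frac{\zeta\kappa_k}{2k}\|U\|^2\Big]+\Big[\rho_k\ell(V)+\zeta(1-\theta)^k\sum_i\varrho(v_i)\Big]\\&-O\big(\|E\|(\|U\|^2+\|V\|)\big).\end{aligned}$$
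By (a), (b), homogeneity and compactness, the two brackets are bounded below by positive multiples of $\|U\|^2$ and $\|V\|$. They dominate the remainder for small $E$. ∎

## Appendix B. The Fano plane is a trap

Write $W=W_{\rm F}$. We have $WW^T=W^TW=2I+J$ and $WJ=JW=3J$. Therefore
$$K=\tfrac12\big(I-\tfrac19J\big),\qquad W^{-1}=\tfrac12\big(W^T-\tfrac13J\big),\qquad W^{-1}K=\tfrac14\big(W^T-\tfrac{11}{27}J\big).$$
In particular $\zeta^2=K[i,i]=4/9$, and $\nu=\frac23\rho_3\ge2/\sqrt{1+2\theta}$.

**Condition (a).** Let $U\in\mathcal U$, so that $U\mathbf 1=0$. The vector of column sums $\omega=U^T\mathbf 1$ is orthogonal to $\mathbf 1$. We have $\Gamma=\frac12UW^T$. This matrix has zero diagonal and satisfies
$$\Gamma\mathbf 1=0,\qquad\|\Gamma\|^2=\tfrac12\|U\|^2,\qquad\|\Gamma^T\mathbf 1\|^2=\tfrac14\|W\omega\|^2=\tfrac12\|\omega\|^2.$$
Hence $\operatorname{tr}(K\Gamma)=0$ and $\ell(U)=0$.

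If lines $i\ne j$ meet at the point $a$, then $\langle u_i,w_j\rangle\langle u_j,w_i\rangle=U[i,a]U[j,a]$. Summing over $i\neq j$ gives $\operatorname{tr}\Gamma^2=\frac14(\|\omega\|^2-\|U\|^2)$. Also $(K\Gamma)[i,i]=-\frac1{18}(\Gamma^T\mathbf 1)[i]$. The three terms of (5) are thus
$$\zeta Q(U)=\frac{\|\omega\|^2-\|U\|^2}8+\Big(\frac{\|U\|^2}8-\frac{\|\omega\|^2}{72}\Big)-\frac{\|\omega\|^2}{576}=\frac7{64}\|\omega\|^2\ge0.$$
Since $\kappa_3>0$, condition (a) holds.

**Condition (b).** For $V\in\mathcal V$ we have $\operatorname{tr}(VW^T)=0$, so
$$\ell(V)=-\tfrac32\operatorname{tr}(VW^{-1}K)=\tfrac{11}{72}\sum_i\langle v_i,\mathbf 1\rangle.$$
Each $v_i$ is supported on four positions. Averaging over their permutations and using convexity gives $\varrho(v_i)\ge\frac{\rho_4}4|\langle v_i,\mathbf 1\rangle|$. By Lemma 1,
$$\rho_3|\ell(V)|\le\frac{11}{24(1-0.3\,\theta)}\sum_i\varrho(v_i).$$
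Condition (b) therefore holds if $(1-\theta)^3(1-0.3\,\theta)>11/16$. For $\theta\le1/10$, the left side is at least $0.729\cdot0.97>0.7>11/16$. ∎

## Appendix C. The matrices $W_q$ are traps

### C.1 Orthogonality

Write $W=W_q$. For each row $(a,b)$ and each $g$, exactly one $h\in R$ gives a nonzero entry. Each row thus has $q$ nonzero entries.

Distinct rows $(a,b)$ and $(a',b')$ share the position with first coordinate $g$ exactly when $(a+a')g+b+b'\in\{0,1\}$. There is no solution if $a=a'$. Otherwise there are two, and the products of the entries at these two positions are $+1$ and $-1$. Hence $WW^T=qI$ and $\zeta=q^{-1/2}$. The bound on $\nu$ follows from Lemma 1.

For $E\in\mathcal U\oplus\mathcal V$, the matrix $\Gamma=EW^T/q$ has zero diagonal. Thus $\ell(E)=0$ and (b) holds. Formula (5) becomes
$$Q(U)=\frac\zeta q\Big(\frac12\|U\|^2+\frac1q\operatorname{tr}(UW^TUW^T)\Big). \tag{6}$$

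### C.2 Reduction to an eigenvalue bound

Write $U[i,e]=W[i,e]f(i,e)$, where $f$ is a function on the nonzero positions of $W$. Then $\|f\|=\|U\|$, and $f$ sums to zero along each row. If rows $i\ne j$ share the columns $e$ and $e'$, then
$$\langle u_i,w_j\rangle\langle u_j,w_i\rangle=\big(f(i,e)-f(i,e')\big)\big(f(j,e)-f(j,e')\big).$$
Call the positions $(i,e)$ and $(j,e')$ *opposite*, and let $\Pi$ be the adjacency operator of this symmetric relation. Summing over $i\ne j$ gives
$$\operatorname{tr}(UW^TUW^T)=\sum_e\Big(\sum_if(i,e)\Big)^2-\|f\|^2-\langle f,\Pi f\rangle\ge-(1+\lambda_q)\|U\|^2,$$
where $\lambda_q$ is the largest eigenvalue of $\Pi$ on functions with total sum zero. By (6), condition (a) holds if
$$\frac{1+\lambda_q}q<\frac{1+\kappa_q}2. \tag{7}$$

### C.3 The spectrum of $\Pi$

Identify $R$ with $\mathbb F_q/\{0,1\}$. A nonzero position is determined by $(a,b,g)$. Positions $(a,b,g)$ and $(a',b',g')$ are opposite exactly when $(a+a')(g+g')=1$ and $b'=b+(a+a')g$ in the quotient. Therefore
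$$(\Pi f)(a,b,g)=\sum_{t\ne0}f(a+1/t,\ b+g/t,\ g+t).$$

Let $\psi(z)=(-1)^{\operatorname{Tr}z}$, with $\operatorname{Tr}$ the trace from $\mathbb F_q$ to $\mathbb F_2$. Decompose $f$ orthogonally into functions $\psi(\alpha a+\beta b)\phi(g)$, where $\alpha,\beta\in\mathbb F_q$ and $\psi(\beta)=1$. The operator $\Pi$ preserves each component and acts on it by
$$(M\phi)(g)=\sum_{g'\ne g}\psi\Big(\frac{\alpha+\beta g}{g+g'}\Big)\phi(g').$$
There are three cases.

- If $\alpha=\beta=0$, then $\phi$ has sum zero and $M\phi=-\phi$.
- If $\beta=0$ and $\alpha\ne0$, then $M$ is a convolution. After rescaling $t$, its eigenvalues are
$$S_1(\gamma)=\sum_{t\ne0}\psi(1/t+\gamma t),\qquad\gamma\in\mathbb F_q.$$
- If $\beta\ne0$, translate $g$ so that $\alpha=0$. Let $\chi$ be a nontrivial multiplicative character, with $\chi(0)=0$. Then $(M\chi)(0)=0$. For $g\neq0$, the substitution $v=g/(g+g')$ gives $(M\chi)(g)=S_2(\chi,\beta)\chi(g)$, where
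$$S_2(\chi,\beta)=\sum_{v\ne0,1}\chi\Big(\frac{v+1}v\Big)\psi(\beta v).$$
The remaining subspace is spanned by the indicators $\phi_0$ of $\{0\}$ and $\phi_1$ of $\mathbb F_q^*$. Since $\sum_{v\ne0,1}\psi(\beta v)=-2$, we have $M\phi_0=\phi_1$ and $M\phi_1=(q-1)\phi_0-2\phi_1$. The two remaining eigenvalues are $-1\pm\sqrt q$.

**Case $q=8$.** For $t\neq0$ we have $1/t=(t^3)^2$, so $1+S_1(\gamma)=\sum_{t\in\mathbb F_8}\psi(t^3+\gamma t)$. Squaring, and using $\operatorname{Tr}(tz^2)=\operatorname{Tr}(t^2z^4)$, gives
$$(1+S_1)^2=\sum_z\psi(z^3+\gamma z)\sum_t\psi\big(t^2(z+z^4)\big)\le16,$$
because $z^4=z$ only for $z\in\{0,1\}$. Thus $S_1\le3$.

In $S_2$, group the terms into three pairs $\{v,v+1\}$. The character values in these pairs sum to $2\cos(2\pi j/7)$ for $j=1,2,3$, in some order. These three numbers add up to $-1$. The sign $\psi(\beta v)$ is constant on each pair, and it is positive on exactly one pair because the six signs sum to $-2$. Hence $S_2=1+4\cos(2\pi j/7)<7/2$ for some $j\in\{1,2,3\}$.

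It follows that $\lambda_8<7/2$, and the left side of (7) is less than $9/16$. For $\theta\ge1/10$, Lemma 1 gives $\kappa_8\ge\frac12(1-e^{-0.35})>1/8$. This proves (7).

**Case $q\ge32$.** We use two classical estimates. The Kloosterman bound gives $|S_1(\gamma)|\le2\sqrt q$ [16, Theorem 5.45]. Weil's bound states that, for nontrivial $\chi$,
$$\Big|\sum_v\chi(P_1(v))\psi(P_2(v))\Big|\le(d+\deg P_2-1)\sqrt q$$
whenever the polynomial $P_1$ has $d$ distinct roots, at least one of them simple, and $\deg P_2$ is coprime to $q$ [17, Chapter II, Theorem 2G]. Taking $P_1=(v+1)v^{q-2}$ and $P_2=\beta v$ gives $|S_2|\le2\sqrt q$.

Thus $(1+\lambda_q)/q\le(1+2\sqrt q)/q<1/2$, and (7) holds for every $\theta$. ∎

## Appendix D. Proof of Theorem 1

We first show that the kinks of $\varrho$ survive sampling.

**Lemma 2.** *Fix $\theta$, $m$ and $\delta\in(0,1)$. There is $C$ such that, for $N\ge Cn$, the following hold with probability at least $1-Ce^{-N/C}$. For all $w\in\mathbb R^n$,*
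$$|\varrho_N(w)-\varrho(w)|\le\delta\|w\|. \tag{8}$$
*For every set $B$ of at most $m$ indices, every $w$ supported in $B$ and every $v$ supported outside $B$,*
$$\varrho_N(w+v)\ge\varrho_N(w)+\big((1-\theta)^m-2\delta\big)\|v\|. \tag{9}$$

**Proof.** For a unit vector $v$, the variable $\langle v,x\rangle$ is subgaussian with parameter $\sigma$. We use Hoeffding's inequality for subgaussian sums, and the existence of $\eta$-nets of the unit sphere with at most $(3/\eta)^n$ points [18].

For $|B|\le m$, consider the seminorm
$$p_B(v)=\frac1N\sum_t1_{\{(x_t)_B=0\}}|\langle v,x_t\rangle|.$$
Its mean is a seminorm bounded by $\theta^{-1/2}\|v\|$. Put $\eta=\delta\sqrt\theta/5$. With failure probability at most $2\cdot2^n(3/\eta)^ne^{-c'N}$, where $c'=c'(\theta,\delta)>0$, all the $p_B$ are within $\eta$ of their means on an $\eta$-net. Their suprema on the sphere are then at most $(\theta^{-1/2}+\eta)/(1-\eta)\le3\theta^{-1/2}$. Consequently,
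$$|p_B(v)-\mathbb Ep_B(v)|\le\eta(1+4\theta^{-1/2})\|v\|\le\delta\|v\|\quad\text{for all }v.$$
The case $B=\emptyset$ is (8).

Next, fix $B$ and condition on the vectors $(x_t)_B$. As $w$ ranges over vectors supported in $B$, the sequence $s_t=\operatorname{sign}\langle w,x_t\rangle\in\{0,\pm1\}$ takes at most $(2N+1)^m$ values. This is the standard bound on the number of faces of an arrangement of $N$ hyperplanes in $\mathbb R^m$. The coordinates outside $B$ are independent of the conditioning. A union bound over $B$, these sequences and a $1/2$-net gives
$$\Big|\frac1N\sum_ts_t\langle v,x_t\rangle\Big|\le\delta\|v\|$$
for all admissible $B,w,v$. The failure probability is at most $2\cdot12^n(2N+1)^me^{-N\delta^2/(8\sigma^2)}$.

Finally, $|\alpha+\beta|\ge|\alpha|+\operatorname{sign}(\alpha)\beta+1_{\{\alpha=0\}}|\beta|$ for real $\alpha,\beta$. Hence
$$\varrho_N(w+v)\ge\varrho_N(w)-\delta\|v\|+p_B(v).$$
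Since $\mathbb Ep_B(v)=(1-\theta)^{|B|}\varrho(v)\ge(1-\theta)^m\|v\|$, we obtain (9). Both failure probabilities have the required form when $N\ge Cn$ and $C$ is large. ∎

For $N=\infty$, (8) is trivial and (9) follows from Lemma 1, whose item 2 holds for any $k$ by the same proof. We now work on the event of Lemma 2. The constants $\delta$ and $\mu_0$ will be chosen small, independently of $n$, $N$ and $A$. Write $G=A^TA$ and $\mu=\mu(A)$, and let $W_0$ be the trap.

**Step 1: Minimizing within each block.** Decrease $r<1$ in (3) so that the compact set
$$\mathcal K=\{W_0+E:E\in\mathcal U\oplus\mathcal V,\ \|E\|\le r\}$$
contains only invertible matrices. On its relative boundary, $F\ge m\nu+cr^2$.

Given the family of subsets, order each subset increasingly and treat each remaining index as a block of size one. On block-diagonal matrices, $F_N$ is a sum of functions $F_B$ of the individual blocks. For a singleton, $F_B$ is constant by scale invariance, and we take the block equal to $1$.

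For $|B|=m$, the corresponding principal submatrix of $G$ is within $\sqrt m\,\mu$ of the identity in operator norm. Together with (8), this gives
$$\sup_{\mathcal K}|F_B-F|\le C_1(\mu+\delta), \tag{10}$$
where $C_1$ depends only on $\mathcal K$ and $\theta$. If $2C_1(\mu+\delta)<cr^2$, any minimizer $W_B$ of $F_B$ on $\mathcal K$ lies in the relative interior.

Every matrix near $W_B$ can be moved into $\mathcal K$ by row scalings close to one. Hence $W_B$ is a local minimizer of $F_B$ among all $m\times m$ matrices. The direct sum $\widehat W$ of the blocks is then a local minimizer of $F_N$ among block-diagonal matrices.

**Step 2: Perturbations between blocks.** Write a matrix near $\widehat W$ as $W+V$, where $W$ is block diagonal and $V$ vanishes on the blocks. Let $z_j$ be the columns of $W^{-1}$. The corresponding columns of $(W+V)^{-1}$ are
$$z_j'=z_j-\sum_i\langle v_i,z_j\rangle z_i+O(\|V\|^2).$$
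Here and below, the remainder may depend on $n$ and the data, but it is uniform for $W$ near $\widehat W$.

If $\langle v_i,z_j\rangle\ne0$, then $i$ and $j$ lie in different blocks, so $z_j^TGz_i=z_j^T(G-I)z_i$. It follows that
$$\sum_j\varrho_N(w_j)\|Az_j'\|=F_N(W)-\sum_iv_i^TH(G-I)z_i+O(\|V\|^2),\qquad H=\sum_j\frac{\varrho_N(w_j)}{\|Az_j\|}z_jz_j^T.$$

The matrix $H$ is block diagonal. The blocks of $W$ lie in fixed compact sets of invertible matrices of size $1$ or $m$. Thus, when $\sqrt m\,\mu\le1/2$, there is $C_2=C_2(\mathcal K,\theta)$ such that, for small $V$,
$$\|H\|_{\rm op}\le C_2,\qquad\|(G-I)z_i\|\le\mu\|z_i\|_1\le C_2\mu,\qquad\|Az_i'\|\ge1/C_2.$$
Apply (9) to each row, with $\delta\le(1-\theta)^m/4$. We get
$$F_N(W+V)\ge F_N(W)+\Big(\frac{(1-\theta)^m}{2C_2}-C_2^2\mu\Big)\sum_i\|v_i\|-O(\|V\|^2).$$
The coefficient in parentheses is positive if $\mu_0$ is small. Therefore $F_N(W+V)\ge F_N(W)\ge F_N(\widehat W)$ near $\widehat W$. By Proposition 1, $D=D(\widehat W)$ is a local minimizer of $L_N$.

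**Step 3: Cost and inequivalence.** Singletons contribute equally to $F_N(\widehat W)$ and to $F_N(I)=L_N(A)$. By (10) and (8), each other block contributes at least $m\nu-C_1(\mu+\delta)$ to the former and at most $m(1+\delta)$ to the latter. The cost bound follows for small $\mu_0$ and $\delta$.

Join two indices if some row of $D^{-1}A$ is nonzero at both. This graph depends only on the equivalence class of $D$, and it has no edges between blocks. Since $r<1$, the support of each $W_B$ contains that of $W_0$. Any two columns of $W_{\rm F}$ share a row, as do any two columns of $W_q$ with different first coordinates. The connected components of the graph are therefore exactly the blocks, so $D$ determines the family. ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** Let $D$ be a local minimizer and $W=D^{-1}A$, so that $Az_i=d_i$. Set $H=\sum_j\varrho(w_j)d_jd_j^T$, whose trace is $L_\infty(D)$.

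Replace $w_i$ by $w_i+tv$ with $t>0$. Each $z_j$ changes by $-t\langle v,z_j\rangle z_i+O(t^2)$, and $\varrho(w_i)$ increases by at most $t\varrho(v)$. Since $W$ is a local minimizer of $F_\infty$,
$$\langle v,A^{-1}Hd_i\rangle=\sum_j\varrho(w_j)\langle d_j,d_i\rangle\langle v,z_j\rangle\le\varrho(v)\le\theta^{-1/2}\|v\|.$$
This holds for all $v$, so $\|A^{-1}Hd_i\|^2\le1/\theta$. Multiplying by $\varrho(w_i)$ and summing gives
$$\operatorname{tr}(A^{-1}H^3A^{-T})\le\theta^{-1}\operatorname{tr}H.$$

Let $(\lambda_j,\xi_j)$ be orthonormal eigenpairs of $H$, and put $\alpha_j=\|A^T\xi_j\|$. Cauchy-Schwarz gives $\|A^{-1}\xi_j\|\ge1/\alpha_j$ and $\sum_j\alpha_j\le\sqrt n\|A\|=n$. By Hölder's inequality,
$$(\operatorname{tr}H)^3\le\Big(\sum_j\frac{\lambda_j^3}{\alpha_j^2}\Big)\Big(\sum_j\alpha_j\Big)^2\le\frac{n^2}\theta\operatorname{tr}H.$$
Thus $L_\infty(D)\le\theta^{-1/2}n$.

**Sharpness.** Let $A$ be orthogonal. Lemma 1 gives $F_\infty(W)\ge\sum_i\|z_i\|\|w_i\|\ge n$, so $A$ is a global minimizer.

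Apply the construction of Appendix D with $W_q$, $q\ge32$, $N=\infty$ and $p=\lfloor n/m\rfloor$. Here $F_B=F$, so $W_B=W_q$. The resulting $D$ is orthogonal and has cost $pm\nu+n-pm$. All but fewer than $m$ of its atoms satisfy $\max_j|\langle d_i,a_j\rangle|=q^{-1/2}$. The lower bound on $\nu$ in Proposition 4 tends to $\theta^{-1/2}$ as $q\to\infty$. Taking $q$ large and then $n$ large completes the proof. ∎

## Appendix F. Proof of Proposition 5

By (3), the orthogonal matrix $D_0=AW_q^T/\sqrt q$ is a strict local minimizer of $L_\infty$ on $\mathcal D_n$, with cost $n\nu>n$. This proves item 1.

For item 2, put $W=D^{-1}A$ and $\varphi_i=\|z_i\|\varrho(w_i)$. We use the optimal balancing of two homogeneous penalties [9]. Minimizing the $i$-th term over the scale of $d_i$ gives $c'\varphi_i^\gamma$, where $\gamma=p_1p_2/(p_1+p_2)$ and $c'>0$ depends only on $p_1,p_2,\lambda$. The objective is therefore at least $c'\sum_i\varphi_i^\gamma$, with equality at balanced scales.

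At $W_q+U+V$, formula (4) has no linear term. Lemma 1 and the triangle inequality then give $\varphi_i=\nu+O(\|U\|^2+\|V\|)$. Hence
$$\sum_i\varphi_i^\gamma-n\nu^\gamma=\gamma\nu^{\gamma-1}\big(F(W_q+U+V)-n\nu\big)+O\big((\|U\|^2+\|V\|)^2\big).$$
By (3), this is nonnegative for small $U,V$. Since each $\varphi_i$ is invariant under row scalings, the balanced rescaling of $D_0$ is a local minimizer. Its value $c'n\nu^\gamma$ exceeds the value $c'n$ of the balanced rescaling of $A$.

For item 3, every $\xi$ satisfies
$$\|D^{-1}y\|_1\le\|\xi\|_1+\sqrt n\|D^{-1}\|_{\rm op}\|y-D\xi\|\le\|\xi\|_1+\frac{\|y-D\xi\|^2}{2\lambda}+\frac{\lambda n}2\|D^{-1}\|_{\rm op}^2.$$
The Lasso criterion thus lies between $L_\infty(D)-\frac{\lambda n}2\|D^{-1}\|_{\rm op}^2$ and $L_\infty(D)$. It converges locally uniformly to $L_\infty$ as $\lambda\to0$.

Take a compact neighborhood of $D_0$ on which $D_0$ is the unique minimizer of $L_\infty$. For small $\lambda$, the Lasso criterion attains its minimum over this neighborhood in the interior, at a value close to $n\nu$. Its value at $A$ is at most $n$. ∎
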